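# How far does a unit of LoRA rank go? Superposition and spherical designs in two-layer networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a layer has more neurons to correct than its low-rank adapter (LoRA) has directions, the neurons compete for the rank. We determine the outcome in the two-layer teacher–student model of Nwemadji, Loureiro and Barbier, where pre-training supplies a fraction $\mu$ of each of $K$ teacher directions. Under strong pre-training, the best loss at rank $R=\rho K$ is proportional to $(1-\rho)/(1+(\kappa-1)\rho)$, with an explicit $\kappa$. Depending on the activation, the optimal adapter either concentrates on $R$ neurons or is shared equally by all $K$. For a class of odd activations including erf and tanh, the law holds uniformly in the width. For Hermite activations, $R<K/2$ and all $\mu$ close enough to one, the global minimizers are exactly the spherical designs of the appropriate type, whenever these exist. For instance, the best rank-8 adapter for 120 neurons of degree six is given by the $E_8$ root system.

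## 1 Introduction

Low-Rank Adaptation [2] fine-tunes a frozen matrix $W^0\in\mathbb R^{K\times d}$ by adding a product $U\Omega^\top$, with $U\in\mathbb R^{K\times R}$ and $\Omega\in\mathbb R^{d\times R}$. All $K$ neurons must therefore take their corrections from one $R$-dimensional subspace.

Nwemadji *et al* [1] model pre-training by $W^0=\mu W^\star$, where $W^\star$ holds the teacher weights, and show that a large $\mu$ can delay fine-tuning. Their last appendix passes from one neuron to a two-layer network. There they observe numerically, for a quadratic activation, that $\mu$ governs the search phase and $R$ the final loss.

This raises a question: *what does the best adapter do with its rank?* The weight gap $(1-\mu)W^\star$ has $K$ equal singular values. Spectral truncation therefore cannot distinguish an adapter that repairs $R$ neurons from one that helps all of them a little. It suggests a loss proportional to $1-R/K$ for both. We show that the network does distinguish them. Our **main contributions** are the following.

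- We obtain the rank–loss law under strong pre-training, together with a transition between *specialized* and *superposed* adapters. The lower bound applies to all adapters, however large. Its width-uniform form rests on a dimension-free stability theorem for tensor decompositions.
- For the Hermite activation $\mathrm{He}_k$, we solve the non-linear problem exactly on an interval of $\mu$. Its minimizers are spherical designs.
- For the same activations, we prove that gradient flow attains the law. We also treat every $\mu\in(0,1)$ in degrees two and three. In a wide cubic network, any amount of pre-training triples the number of neurons that a unit of rank repairs.

**Additional related work.** Zeng and Lee [3] bound the error of LoRA through the singular values of the weight gap. Later rank–error relations concern matrix objectives [4], or hold up to constant factors under a local curvature assumption [5] or for attention [6]. Teacher–student analyses have treated rank-one attention updates [7] and continual learning [8].

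Superposition was identified in toy autoencoders by Elhage *et al* [9]. The closest work to ours is that of Scherlis *et al* [10]. The loss of their quadratic model weights diagonal and off-diagonal errors differently, and tight frames become optimal when the input kurtosis exceeds its Gaussian value. For odd activations, our linearized problem is essentially theirs, and so is the mechanism of the transition. Frames in superposition are studied further in [11, 12]. Here the inputs are Gaussian and the activation drives the transition. Our main task is to control the non-linear loss globally, including the terms that select designs among tight frames.

Curvature at the teacher was analyzed through similar moments in [13]. The stability results for tensor decompositions that we know assume two nearly orthogonal decompositions [14], or bounded factors and an inverse-polynomially small error [15]. Neither is available at fixed $\mu$, where the loss grows with $K$.

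## 2 Setting

Let $x\sim\mathcal N(0,I_d)$ and $1\le R<K\le d$. The teacher directions are orthonormal, so we take them to be $e_1,\dots,e_K$ and set $W^\star=[I_K\ 0]$. For a matrix $W$ with rows $w_i$, define

$$
\hat y_W(x)=\sum_{i=1}^K\phi(w_i\cdot x),\qquad y=\hat y_{W^\star},\qquad \mathcal L(W)=\mathbb E(\hat y_W-y)^2 .
$$

Up to normalization, this is the matched model of [1] with equal readouts and a common alignment $\mu$. We study

$$
\mathcal L^\star_R(\mu)=\inf_{U,\Omega}\mathcal L(\mu W^\star+U\Omega^\top),\qquad \varepsilon=1-\mu,\quad \rho=R/K .
$$

Matrices and tensors carry the Frobenius norm, and functions the Gaussian $L^2$ norm. We write $\bar F$ for the first $K$ columns of $F$, and pad $K\times K$ matrices with zero columns when needed.

### 2.1 Order parameters

Given $W=\mu W^\star+U\Omega^\top$, let $P$ be any rank-$R$ orthogonal projector of $\mathbb R^K$ whose range contains the rows of $\bar W-\mu I$. With $Q=I-P$, we have

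$$
\bar WQ=\mu Q. \tag{1}
$$

The entry $p_i=P_{ii}\in[0,1]$ is the share of the rank given to neuron $i$, and $\sum_ip_i=R$. Define the *specialization index*

$$
\chi=\frac{\sum_i(p_i-\rho)^2}{K\rho(1-\rho)}\in[0,1].
$$

If $\chi=1$, then $P$ selects $R$ teacher directions. If $\chi=0$, the vectors $Pe_i$ form a tight frame with equal norms, and we call the adapter *superposed*. Such projectors exist for all $R$ and $K$, by the Schur–Horn theorem.

### 2.2 Hermite expansion

Let $z\sim\mathcal N(0,1)$ and $\phi_l=\mathbb E[\phi(z)\mathrm{He}_l(z)]$. The information exponent (IE) [16] is the first $l\ge1$ with $\phi_l\neq0$.

**Assumption 1.** The function $\phi$ is locally Lipschitz and $\phi'$ has polynomial growth. For some $k\ge3$, the function $a(t)=\mathbb E[\phi(tz)\mathrm{He}_k(z)]$ is strictly monotone on $[0,\infty)$, with $a'(1)\ne0$. If $k$ is even, $\phi(z)-\phi_1z$ is even.

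This holds for $\mathrm{He}_k$ with $k\ge3$, where $a(t)=k!\,t^k$, and for ReLU with $k=4$. It holds for erf, tanh and the sigmoid with $k=3$. Indeed, their derivatives are even and decrease in $|z|$, so for $t>0$

$$
a'(t)=\mathbb E\big[(\phi'(tz)-\phi'(t\sqrt3))(z^4-3z^2)\big]<0 .
$$

Two positive constants measure the cost of rescaling a neuron and of tilting two neurons towards each other:

$$
\alpha=\operatorname{Var}(z\phi'(z))-(\phi_1+\phi_3)^2\,\mathbf 1_{\{\phi_1\ne0\}},\qquad
\beta=\operatorname{Var}(\phi'(z))+\phi_2^2 .
$$

Set

$$
\Lambda(R,\chi)=(K-R)\left[\frac{1-\rho}{\alpha+K\phi_2^2}+\rho\Big(\frac\chi\alpha+\frac{1-\chi}\beta\Big)\right]^{-1}.
$$

Its minimum over $\chi$ is attained at $\chi_\star=\mathbf 1_{\{\alpha<\beta\}}$ and equals

$$
\Lambda_R=K(\alpha+K\phi_2^2)\,\frac{1-\rho}{1+(\kappa-1)\rho},\qquad
\kappa=\frac{\alpha+K\phi_2^2}{\min(\alpha,\beta)} . \tag{2}
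$$

## 3 Main results

### 3.1 The rank–loss law

In the next statement $C$ depends only on $\phi$. Put $\Lambda_R^+=\Lambda_R$ if $\phi_1=0$, and $\Lambda_R^+=(1+C/\sqrt K)\Lambda_{R-1}$ otherwise. In the second case our construction spends one unit of rank on the linear part of the network.

**Proposition 1 (Rank–loss law).** *Let Assumption 1 hold.*

*(i) Fix $K,R,d$. As $\mu\to1^-$, uniformly over all adapters of rank at most $R$,*

$$
\mathcal L(W)\ge(1-o(1))\,\varepsilon^2\Lambda(R,\chi).
$$

*Moreover, $\mathcal L_R^\star(\mu)\le(1+o(1))\,\varepsilon^2\Lambda_R^+$.*

*(ii) Suppose also that $\phi-\phi(0)$ is odd and $C^3$, with derivatives of polynomial growth, and that $\mathrm{IE}\ne3$. Then for all $K,R,d$, all $\mu\in(0,1)$ and all adapters of rank at most $R$,*

$$
\mathcal L(W)\ge\frac{\varepsilon^2\Lambda(R,\chi)}{1+C\varepsilon},\qquad
\mathcal L_R^\star(\mu)\le(1+C\varepsilon)\,\varepsilon^2\Lambda_R^+ .
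$$

**Remark.** The bounds also determine the shape of good adapters when $\alpha\neq\beta$. Indeed, $\Lambda_R/\Lambda(R,\chi)\le1-c\rho|\chi-\chi_\star|$ and $\Lambda_{R-1}/\Lambda_R=1+O_\rho(1/K)$. Hence every adapter that meets the upper bound in (ii) satisfies

$$
|\chi-\chi_\star|=O_\rho(\varepsilon+K^{-1/2}).
$$

In (i) the same holds with $o(1)$ in place of $\varepsilon$. The term $K^{-1/2}$ is absent when $\phi_1=0$. The proof of Prop. 1 is in App. B.

**(a) Hermite activations.** For $\mathrm{He}_k$ with $k\ge3$, we have $\beta=k\,k!$ and $\alpha=(2k-1)\beta$. The optimal adapter is superposed and $\kappa=2k-1$. At small $\rho$, one unit of rank thus removes as much loss as the exact repair of $2k-1$ neurons. The same constant sets the escape time in [1, Prop. 3], which can be written $\tau(\mu)\sim(\kappa\varepsilon)^{-2}$.

**(b) The error function.** For $\phi(z)=\operatorname{erf}(\gamma z)$, Gaussian integration gives

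$$
\alpha/\beta=s^2+st+t^2,\qquad s=(1+4\gamma^2)^{-1/2},\quad t=(1+2\gamma^2)^{-1}.
$$

This ratio decreases from $3$ to $0$ and crosses $1$ at $\gamma_c\approx0.65$. Below $\gamma_c$, the adapter is superposed and the law is strictly convex in $\rho$. Above $\gamma_c$, it is specialized and the law is linear.

**(c) ReLU.** Here $\alpha=\frac14-\frac1{2\pi}<\beta=\frac14+\frac1{2\pi}$, so $\chi_\star=1$. The selected neurons overshoot to compensate for the mean error of the others, and

$$
\frac{\Lambda_R}{\Lambda_0}=\frac{1-\rho}{1+2R/(\pi-2)} .
$$

For $1\ll R\ll K$ the loss decays like $1/R$, although the weight gap has a flat spectrum.

The difficulty in (ii) is that a loss of order $K\varepsilon^2$ leaves room for many neurons far from the teacher. The following result, proved in App. A, bounds their number.

**Proposition 2 (Dimension-free stability).** *For each $k\ge3$ there is $C_k$ such that, for all $K\le d$ and all $v_1,\dots,v_K\in\mathbb R^d$,*

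$$
\min_{\pi\in S_K}\sum_{i=1}^K\min\big(1,\|v_i^{\otimes k}-e_{\pi(i)}^{\otimes k}\|^2\big)\le C_k\Big\|\sum_{i=1}^Kv_i^{\otimes k}-\sum_{i=1}^Ke_i^{\otimes k}\Big\|^2 .
$$

No smallness, boundedness or conditioning is assumed.

### 3.2 Exact minimizers for Hermite activations

At order $\varepsilon^2$, all equal-norm tight frames are equally good. Interactions between neurons break this tie at order $\varepsilon^k$.

Call unit vectors $\xi_1,\dots,\xi_K\in\mathbb R^R$, not necessarily distinct, a *$(2,k)$-design* if

$$
\frac1K\sum_i\xi_i^{\otimes l}=\int_{\mathbb S^{R-1}}\xi^{\otimes l}\,d\xi\qquad\text{for }l=2\text{ and }l=k,
$$

where $d\xi$ is the uniform probability measure. Every spherical $k$-design [17] qualifies, so for $R\ge2$ these exist for all large $K$ [18]. For odd $k$ they exist whenever $K$ is even and $R\le K/2$: take a unit-norm tight frame of $K/2$ vectors together with their negatives.

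**Proposition 3 (Optimal adapters are designs).** *Let $\phi=\mathrm{He}_k$ with $k\ge3$, and let $R<K/2$. Suppose that a $(2,k)$-design of $K$ vectors exists in $\mathbb R^R$. There are $\mu_0=\mu_0(k,K,R,d)<1$ and a function $u(\mu)$ such that, for every $\mu\in(\mu_0,1)$, the matrices attaining $\mathcal L_R^\star(\mu)$ are exactly those with rows*

$$
w_i=\mu e_i+(1-\mu)\,u(\mu)\sum_{j=1}^K(\xi_i\cdot\xi_j)\,e_j ,
$$

*where $(\xi_i)$ ranges over the $(2,k)$-designs. As $\mu\to1^-$,*

$$
u(\mu)\to u_0=\frac{\kappa\rho}{1+(\kappa-1)\rho}.
$$

**Remark.** For even $k$, the condition says that $\{\pm\xi_i\}$ is a spherical $(k+1)$-design. When $(k,K,R)$ equals $(6,120,8)$ or $(10,98280,24)$, this design has the smallest possible size, and it is unique up to isometry [19]. The optimal adapters are then given by the roots of $E_8$ and by the minimal vectors of the Leech lattice, respectively, up to signs and labelling. The proof of Prop. 3 is in App. C.

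### 3.3 Gradient flow

**Proposition 4.** *Let $\phi=\mathrm{He}_k$ with $k\ge3$, and fix $K,R,d$ and $\delta>0$. The following holds for all $\mu<1$ close enough to $1$. From almost every $(U,\Omega)$ with $\|U\Omega^\top\|\le1-\mu$, gradient flow on $\mathcal L(\mu W^\star+U\Omega^\top)$ converges. Its limit satisfies $\mathcal L\le(1+\delta)\mathcal L^\star_R(\mu)$ and $\chi\le\delta$.*

Both factors are unconstrained here, as in [2]. The proof is in App. D.

### 3.4 Arbitrary pre-training strength

**Proposition 5.** *Let $\mu\in(0,1)$.*

*(i) For $\phi=\mathrm{He}_2$,*

$$
\mathcal L_R^\star(\mu)=2(1-\mu^2)^2\,\frac{(K+2)(K-R)}{R+2}.
$$

*(ii) For $\phi=\mathrm{He}_3$,*

$$
0\le\mathcal L_R^\star(\mu)-6(1-\mu^3)^2(K-3R)\le C_\mu(1+R^2/K),
$$

*whereas $\mathcal L_R^\star(0)=6(K-R)$.*

Part (i) concerns the activation simulated in [1]. It lies on the boundary $\alpha=\beta$, and every projector is optimal. Part (ii) shows that for $1\ll R\ll K$, a unit of rank removes the cubic error of three neurons at every $\mu>0$, but of only one at $\mu=0$.

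The rate is $3$ rather than $\kappa=5$ because a wide cubic network can cancel its linear part with one unit of rank. The limits $K\to\infty$ and $\mu\to1$ therefore do not commute for $\mathrm{He}_3$, so the condition $\mathrm{IE}\neq3$ cannot be dropped from Prop. 1(ii). The proof is in App. E.

**Discussion.** The spectrum of the weight gap determines neither the value of rank nor the shape of the best adapter. In this model both are set by the activation. Our results assume equal readouts and a common $\mu$, and the thresholds in Props. 3 and 4 are not explicit. We have not shown that gradient flow selects an exact design among the tight frames, and the full rank–loss curve at small $\mu$ remains open for $k\ge3$.

## A Dimension-free stability

### A.1 Proof of Prop. 2

We isolate each $v_i$ by running Gram–Schmidt forwards and backwards, as in the generalized Schur decomposition [20]. Doing so in a random order removes the dependence on $K$.

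Let $N=\sum_iv_i^{\otimes k}-\sum_je_j^{\otimes k}$ and $\eta=\|N\|^2$. By continuity, we may assume that the $v_i$ are linearly independent. Constants depend only on $k$, and $j$ ranges over $[K]$.

**Step 1: spans are close to coordinate subspaces.** For $I\subset[K]$, let $P_I$ project onto $\operatorname{span}(v_i:i\in I)$, and put $X_j(I)=|P_Ie_j|^2$. This is increasing in $I$, and $\sum_jX_j(I)\le|I|$.

Apply $(1-P_I)\otimes(1-P_{I^c})$ to the first two factors of $N$. Every $v_i^{\otimes k}$ is annihilated. The images of the $e_j^{\otimes k}$ remain orthogonal, because $k\ge3$. Therefore

$$
\sum_j(1-X_j(I))(1-X_j(I^c))\le\eta .
$$

Expanding gives $\sum_jX_j(I)\ge|I|-\eta$ and $\sum_jX_j(I)X_j(I^c)\le\eta$. For $a,b\in[0,1]$ we have

$$
\min(a,b)\le1-|a-b|\le2ab+2(1-a)(1-b).
$$

Hence

$$
\sum_j\min(X_j(I),X_j(I^c))\le\sum_j\big(1-|X_j(I)-X_j(I^c)|\big)\le4\eta. \tag{3}
$$

For disjoint $I,I'$, consider the vector $X(I\cup I')-X(I)-X(I')$. Its entries sum to at most $2\eta$. By monotonicity, it is entrywise at least $-\min(X(I),X(I^c))$. Its $\ell^1$ norm is thus at most $10\eta$.

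**Step 2: random subsets.** Draw independent uniform times $t_i\in[0,1]$. Put $I_t=\{i:t_i\le t\}$ and $h(t)=\mathbb EX(I_t)-t\mathbf 1$. Since $I_{s+t}\setminus I_s$ has the law of $I_t$, Step 1 gives

$$
|h(s+t)-h(s)-h(t)|_1\le10\eta\quad(s+t\le1),\qquad |h(1)|_1\le\eta .
$$

Let $M=\sup_t|h(t)|_1$. For $t\le\frac12$, taking $s=t$ gives $|h(t)|_1\le M/2+5\eta$. For $t>\frac12$, taking $s=1-t$ then gives $|h(t)|_1\le M/2+16\eta$. So $M\le32\eta$.

Set $Y_j=\frac12\big(X_j(I_t)+1-X_j(I_t^c)\big)$. Then $\sum_j|\mathbb EY_j-t|\le32\eta$, and (3) gives $\sum_jY_j(1-Y_j)\le2\eta$. Since $\operatorname{Var}Y_j=\mathbb EY_j(1-\mathbb EY_j)-\mathbb E[Y_j(1-Y_j)]$, we obtain

$$
\sum_j\operatorname{Var}Y_j\ge Kt(1-t)-34\eta. \tag{4}
$$

**Step 3: Gram–Schmidt vectors.** Let $(f_i)$ and $(g_i)$ be the orthonormal families obtained from $(v_i)$ in increasing and in decreasing order of the times. Put

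$$
\nu_{ij}=\tfrac12(f_{ij}^2+g_{ij}^2),\qquad 1-\delta_i^2=\max_j\nu_{ij}=\nu_{ij_i},\qquad\delta_i\ge0 .
$$

Moving $i$ from $I_t^c$ to $I_t$ increases $Y_j$ by the value that $\nu_{ij}$ takes when $t_i$ is set to $t$. The Efron–Stein inequality therefore gives

$$
\operatorname{Var}Y_j\le t(1-t)\sum_i\mathbb E[\nu_{ij}^2\mid t_i=t].
$$

Also $\sum_j\nu_{ij}^2\le1-\delta_i^2$, because $\sum_j\nu_{ij}\le1$. Compare with (4) and integrate over $t\in[\frac18,\frac78]$. With $S=\{i:t_i\in[\frac18,\frac78]\}$, this yields

$$
\mathbb E\sum_{i\in S}\delta_i^2\le C\eta .
$$

**Step 4: isolating one term.** Let $\theta_i=\delta_i+\|N(f_i,g_i,\cdot)\|$. The tensors $f_i\otimes g_i$ are orthonormal, so Bessel's inequality gives

$$
\mathbb E\sum_{i\in S}\theta_i^2\le C\eta. \tag{5}
$$

After changing signs, both $f_i$ and $g_i$ lie within $2\delta_i$ of $e_{j_i}$. Every $v_l$ with $l\ne i$ is orthogonal to $f_i$ or to $g_i$. Contracting $N$ thus gives

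$$
(v_i\cdot f_i)(v_i\cdot g_i)\,v_i^{\otimes(k-2)}=e_{j_i}^{\otimes(k-2)}+O(\theta_i).
$$

Suppose $\theta_i\le c$, for a small constant $c$. Then $v_i=s\hat v$ with $s\in\mathbb R$ and a unit vector $\hat v=e_{j_i}+O(\theta_i)$. Substituting back gives $s^k=1+O(\theta_i)$, and hence $\|v_i^{\otimes k}-e_{j_i}^{\otimes k}\|\le C\theta_i$.

The deterministic numbers $\Delta_i=\min\big(1,\min_j\|v_i^{\otimes k}-e_j^{\otimes k}\|\big)$ therefore satisfy $\Delta_i\le C\theta_i$ in all cases. Since $\mathbb P(i\in S)=\frac34$, (5) gives $\sum_i\Delta_i^2\le C\eta$.

**Step 5: collisions.** Attach $i$ to $j$ if $\|v_i^{\otimes k}-e_j^{\otimes k}\|\le\frac12$. Each $i$ is attached to at most one $j$, and at most $C\eta$ indices are unattached. Let $n_j$ count the indices attached to $j$.

For $c$ small enough, $\theta_i\le c$ implies that $i$ is attached to $j_i$ and that $f_{ij_i}^2>\frac12$. By orthonormality, each $j$ has at most one such $i$. Thus

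$$
\tfrac34n_j\le1+\mathbb E\,\#\{i\in S\text{ attached to }j:\theta_i>c\}.
$$

For $n_j\ge2$ we have $\frac34n_j-1\ge\frac12(n_j-1)$, so (5) gives $\sum_j(n_j-1)_+\le C\eta$. Match each $j$ with $n_j\ge1$ to one attached index, and extend arbitrarily to a permutation. At most $C\eta$ indices remain, and each contributes at most $1$. ∎

### A.2 Consequence for networks

**Lemma 1.** *Under Assumption 1, every $W\in\mathbb R^{K\times d}$ admits a signed permutation matrix $\Pi$ such that the rows of $E=\Pi W-W^\star$ satisfy*

$$
\sum_i\min(1,|E_i|^2)\le C_\phi\,\mathcal L(W).
$$

*The difference $\hat y_{\Pi W}-\hat y_W$ is linear in $x$. It vanishes if $k$ is odd or $\phi_1=0$.*

*Proof.* Since $a(0)=0$, monotonicity gives $a(t)/a(1)\ge0$. Put $v_i=(a(|w_i|)/a(1))^{1/k}\,w_i/|w_i|$, with $v_i=0$ if $w_i=0$. The degree-$k$ Hermite component of $\hat y_W-y$ has squared norm

$$
\frac{a(1)^2}{k!}\Big\|\sum_iv_i^{\otimes k}-\sum_ie_i^{\otimes k}\Big\|^2\le\mathcal L(W).
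$$

Suppose $\Delta=\|v_i^{\otimes k}-e_j^{\otimes k}\|$ is small. Then $w_i/|w_i|=\pm e_j+O(\Delta)$, with the plus sign if $k$ is odd. Monotonicity and $a'(1)\neq0$ give $|w_i|=1+O(\Delta)$. The inequality now follows from Prop. 2.

Signs are needed only for even $k$. In that case $\phi(-z)=\phi(z)-2\phi_1z$, which proves the last claim. ∎

## B The rank–loss law: proof of Prop. 1

Constants $c,C$ depend only on $\phi$. Write $n=K-R$ and $\Lambda=\Lambda(R,\chi)$.

### B.1 The linearized problem

The map $W\mapsto\hat y_W\in L^2$ is differentiable at $W^\star$, by dominated convergence. Its derivative is $J[F]=\sum_i\phi'(x_i)(Fx)_i$. Put

$$
\zeta=\phi'-\phi_1,\qquad\psi(z)=z\phi'(z)-\phi_2-(\phi_1+\phi_3)z,\qquad \ell(F)=\phi_1F^\top\mathbf 1+\phi_3\sum_iF_{ii}e_i .
$$

Then we have the orthogonal decomposition

$$
J[F]=\phi_2\operatorname{tr}\bar F+\ell(F)\cdot x+\sum_iF_{ii}\psi(x_i)+\sum_{i\ne j}F_{ij}\zeta(x_i)x_j . \tag{6}
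$$

Consequently $\|J[F]\|^2=q(F)+\mathbf 1_{\{\phi_1\ne0\}}|\ell(F)|^2$, where

$$
q(F)=\phi_2^2(\operatorname{tr}\bar F)^2+\alpha\sum_iF_{ii}^2+\operatorname{Var}(\phi')\sum_{i\ne j}F_{ij}^2+\phi_2^2\sum_{i\ne j\le K}F_{ij}F_{ji}.
$$

Since $\phi_k\ne0$, neither $\phi'$ nor $z\phi'$ is affine. Thus $\operatorname{Var}(\phi')>\phi_2^2$ and $\alpha>0$, so $q(F)\ge c\|F\|^2$. We also write $q$ for the associated bilinear form.

Decompose $Q=(1-\rho)I+Q_{\rm d}+Q_{\rm o}$, where $Q_{\rm o}$ is the off-diagonal part. Then $Q_{\rm d}$ is diagonal and traceless, with $\|Q_{\rm d}\|^2=n\rho\chi$ and $\|Q_{\rm o}\|^2=n\rho(1-\chi)$. Define

$$
H=-\frac\Lambda n\Big[\frac{1-\rho}{\alpha+K\phi_2^2}\,I+\frac{Q_{\rm d}}\alpha+\frac{Q_{\rm o}}\beta\Big].
$$

Substitution gives, for every $F$,

$$
q(H,F)=-\frac\Lambda n\langle Q,\bar F\rangle,\qquad\langle Q,H\rangle=-n,\qquad q(H)=\Lambda. \tag{7}
$$

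Finally, let $E$ be given by Lemma 1. By (1), and because $\operatorname{tr}(\Pi Q)\le n$,

$$
\bar EQ=(\mu\Pi-I)Q,\qquad\langle Q,\bar E\rangle\le-\varepsilon n. \tag{8}
$$

### B.2 Lower bounds

**Part (i).** We may assume $\mathcal L(W)\le\varepsilon^2\Lambda$. For small $\varepsilon$, Lemma 1 then gives $\|E\|=O(\varepsilon)$. Linearize $\hat y_{\Pi W}$, and discard the component linear in $x$ if $\phi_1\ne0$. This yields $\mathcal L(W)\ge q(E)-o(\varepsilon^2)$. By (7), (8) and Cauchy–Schwarz,

$$
q(E)\,\Lambda\ge q(H,E)^2\ge\varepsilon^2\Lambda^2 .
$$

**Part (ii).** Now $k$ is odd and $\phi_2=0$, so $\Lambda/n$ and $\|H\|_{\rm op}$ are at most $C$. Since $\mathrm{IE}\neq3$, we have $\alpha=\mathbb E\psi^2$. We test the residual against a modification of

$$
Z=\sum_iH_{ii}\psi(x_i)+\sum_{i\ne j}H_{ij}\zeta(x_i)x_j .
$$

By (6), $Z$ is orthogonal to affine functions, $\|Z\|^2=\Lambda$, and $\langle Z,J[F]\rangle=q(H,F)$.

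For a unit vector $v$, with $H_{\rm o}$ the off-diagonal part of $H$,

$$
\partial_vZ=\sum_iH_{ii}v_i\psi'(x_i)+\sum_i(H_{\rm o}v)_i\zeta(x_i)+\sum_{i\ne j}v_iH_{ij}\phi''(x_i)x_j .
$$

The functions $\psi'$, $\zeta$ and $\phi''$ are centered. So the first two sums have orthogonal terms, and in the third, different unordered pairs are orthogonal. Hence

$$
\|\partial_vZ\|\le C. \tag{9}
$$

Let $\mathcal B=\{i:|E_i|>1\}$, and let $E'$ be $E$ with these rows set to zero. The entries of $\bar EQ$ are at most $2$ in absolute value, by (8). Lemma 1 and (8) therefore give

$$
|\mathcal B|+\|E'\|^2\le C\mathcal L(W),\qquad\langle Q,\bar E'\rangle\le-\varepsilon n+2|\mathcal B|. \tag{10}
$$

Let $V$ be the span of $e_i$ and $E_i$ for $i\in\mathcal B$. Let $Z'$ be the conditional expectation of $Z$ given the projection of $x$ onto $V^\perp$. It satisfies (9) and $\|Z'\|^2\le\Lambda$. It is orthogonal to affine functions, and to the student and teacher neurons indexed by $\mathcal B$.

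The Gaussian Poincaré inequality on $V$, with (9), gives $\|Z-Z'\|^2\le C|\mathcal B|$. Since $Z-Z'$ is orthogonal to the linear part of $J[E']$,

$$
|\langle Z-Z',J[E']\rangle|\le C\sqrt{|\mathcal B|}\,\|E'\| .
$$

For $i\notin\mathcal B$, consider the remainder

$$
r_i=\phi(x_i+E_i\cdot x)-\phi(x_i)-\phi'(x_i)E_i\cdot x .
$$

It has norm at most $C|E_i|^2$ and depends only on the projection of $x$ onto a plane. By (9) and the Poincaré inequality on that plane, the conditional expectation of $Z'$ given this projection has norm at most $C$. Thus $|\langle Z',r_i\rangle|\le C|E_i|^2$.

Combining these bounds with (7) and (10), we obtain

$$
\langle Z',\hat y_W-y\rangle\ge q(H,E')-C\mathcal L(W)\ge\varepsilon\Lambda-C'\mathcal L(W).
$$

It follows that

$$
\mathcal L(W)\ge2\varepsilon\langle Z',\hat y_W-y\rangle-\varepsilon^2\|Z'\|^2\ge\varepsilon^2\Lambda-2C'\varepsilon\mathcal L(W),
$$

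which is the claimed bound.

### B.3 Upper bounds

Choose $P$ with $\chi=\chi_\star$. One of $Q_{\rm d},Q_{\rm o}$ vanishes, so $H$ is a linear combination of $P$ and $Q$. Since $\langle Q,H\rangle=-n$, the matrix $H+I$ is a multiple of $P$. If $\phi_1=0$, set $F=H$.

If $\phi_1\ne0$, construct $H$ at rank $R-1$ instead, with $H=-I$ at rank zero. Averaging over conjugations of $P$ by diagonal sign matrices shows that we may assume $|H\mathbf 1|\le\|H\|$. Then $|\ell(H)|\le C\|H\|$. Set

$$
F=H+G,\qquad G=-\frac{\mathbf 1\,\ell(H)^\top}{K\phi_1}.
$$

Both $\|G\|$ and $|\operatorname{tr}\bar G|$ are at most $C\|H\|/\sqrt K$, and $\ell(F)=\phi_3\sum_iG_{ii}e_i$. Hence $q(G)+|\ell(F)|^2\le Cq(H)/K$.

In both cases $F+W^\star$ has rank at most $R$, so $W=W^\star+\varepsilon F$ is admissible. Moreover $\|J[F]\|^2\le\Lambda_R^+$. This proves (i).

For (ii), we have $\|F\|_{\rm op}\le C$ and

$$
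\hat y_W-y-\varepsilon J[F]=\varepsilon^2\int_0^1(1-s)h_s\,ds,\qquad h_s=\sum_i\phi''(x_i+s\varepsilon F_i\cdot x)(F_i\cdot x)^2 .
$$

The function $h_s$ is odd, hence centered. Its gradient is a combination of the rows of $W^\star+s\varepsilon F$ and of $F$, and both matrices have bounded operator norm. The Poincaré inequality gives

$$
\|h_s\|^2\le C\sum_i(|F_i|^4+|F_i|^2)\le C'\|J[F]\|^2 .
$$

Thus $\mathcal L(W)\le(1+C\varepsilon)\,\varepsilon^2\|J[F]\|^2$. ∎

## C Exact minimizers: proof of Prop. 3

Constants may now depend on $k,K,R,d$.

**Step 1: locating the minimizers.** For small $\varepsilon$, Lemma 1 shows that the set $\{\mathcal L\le\mathcal L(\mu W^\star)\}$ is bounded, so minimizers exist. Consider any family of minimizers as $\varepsilon\to0$. Since $\alpha>\beta$, Prop. 1(i) gives $p_i\to\rho$.

Lemma 1 and (8) give $\Pi Q=Q+O(\varepsilon)$. But $Q_{ii}\to1-\rho$, while for $i\ne j$,

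$$
|Q_{ij}|\le\sqrt{p_ip_j}\to\rho<1-\rho .
$$

Comparing diagonal entries forces $\Pi=I$. Hence $w_i=\mu e_i+\varepsilon D_i$, with $D_i$ bounded.

Put $\xi_i=Pe_i/\sqrt{p_i}$, a unit vector in the range of $P$, and write

$$
D_i=\frac{u_i}{\sqrt{p_i}}\,\xi_i+Y_i,\qquad Y_i\perp\xi_i .
$$

By (1), $D_i\cdot e_j=\sqrt{p_j}\,D_i\cdot\xi_j$ for $j\le K$. In particular $D_i\cdot e_i=u_i$. The formula for $q$ gives $\varepsilon^{-2}\mathcal L(W)=\sum_ih_0(u_i,p_i,Y_i)+o(1)$, where

$$
h_0(u,p,Y)=\beta\big[\kappa(u-1)^2-u^2+u^2/p+|Y|^2\big].
$$

At $p=\rho$, this has its unique minimum $\Lambda_R/K$ at $(u,Y)=(u_0,0)$. Let $u$ be the mean of the $u_i$, and set

$$
\delta^2=\sum_i\big[(u_i-u)^2+(p_i-\rho)^2+|Y_i|^2\big].
$$

We conclude that $u\to u_0$ and $\delta\to0$.

**Step 2: diagonal terms.** The Hermite scaling formula gives

$$
\mathbb E[\phi(w\cdot x)\phi(w'\cdot x)]=\sum_lc_l\big[(|w|^2-1)(|w'|^2-1)\big]^{(k-l)/2}(w\cdot w')^l. \tag{11}
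$$

Here and below $l$ ranges over $k,k-2,\dots$, with $c_l>0$ and $c_k=k!$. Write $\mathcal L=\sum_{i,j}\mathcal L_{ij}$, where $\mathcal L_{ij}$ is the inner product of $\phi(w_i\cdot x)-\phi(x_i)$ and $\phi(w_j\cdot x)-\phi(x_j)$.

We have $\mathcal L_{ii}=\varepsilon^2h_\varepsilon(u_i,p_i,Y_i)$. Here $h_\varepsilon$ is a polynomial in $\varepsilon$, $u_i$ and $|D_i|^2=u_i^2/p_i+|Y_i|^2$, equal to $h_0$ at $\varepsilon=0$. The Hessian of $h_0$ is

$$
2\beta\Big[(\kappa-1)\,du^2+\frac1p\Big(du-\frac up\,dp\Big)^2+|dY|^2\Big],
$$

which is positive definite at $(u_0,\rho,0)$. Expand $h_\varepsilon$ at $(u,\rho,0)$. Its derivative in $Y$ vanishes there, and the other linear terms sum to zero over $i$. Therefore

$$
\sum_i\mathcal L_{ii}\ge\varepsilon^2\big[Kh_\varepsilon(u,\rho,0)+c\delta^2\big]. \tag{12}
$$

**Step 3: interactions.** For $i\ne j$, each of $|w_i|^2-1$, $w_i\cdot e_j$ and $w_i\cdot w_j$ contains a factor $\varepsilon$. By (11), $\varepsilon^{-k}\mathcal L_{ij}$ is smooth in all variables up to $\varepsilon=0$. Expand it in $(u_i-u,\,p_i-\rho,\,Y_i)$ and the same variables for $j$, holding the $\xi$'s fixed:

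$$
\varepsilon^{-k}\mathcal L_{ij}=\sum_lb_l\,(\xi_i\cdot\xi_j)^l+\lambda_i(\xi_j)+\lambda_j(\xi_i)+O(\delta^2).
$$

At the base point all the $|w_i|$ are equal, and

$$
w_i\cdot e_j=\varepsilon u\,\xi_i\cdot\xi_j,\qquad w_i\cdot w_j=\varepsilon(2\mu u+\varepsilon u^2/\rho)\,\xi_i\cdot\xi_j .
$$

The coefficients $b_l=b_l(\varepsilon,u)$ are thus nonnegative for $l<k$, and

$$
b_k=k!\big[(2\mu u+\varepsilon u^2/\rho)^k-2u^k\big]\longrightarrow k!\,(2^k-2)\,u_0^k>0 .
$$

The linear terms have the form

$$
\lambda_i(\xi)=(u_i-u)A_1(\xi_i\cdot\xi)+(p_i-\rho)A_2(\xi_i\cdot\xi)+(Y_i\cdot\xi)A_3(\xi_i\cdot\xi).
$$

The polynomials $A_1(t)$, $A_2(t)$ and $tA_3(t)$ do not depend on $i$. They have bounded coefficients, degree at most $k$ and the parity of $k$.

Integrating over the unit sphere of the range of $P$, put

$$
M_l=\int\xi^{\otimes l}d\xi,\qquad N_l=\frac1K\sum_i\xi_i^{\otimes l}-M_l .
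$$

On this sphere, $\lambda_i$ agrees with a homogeneous polynomial of degree $k$ with coefficients $O(\delta)$. Hence

$$
\sum_{j\ne i}\lambda_i(\xi_j)=K\int\lambda_i\,d\xi-\lambda_i(\xi_i)+O(\delta\|N_k\|).
$$

Since $Y_i\perp\xi_i$, the $A_3$ term contributes to neither $\int\lambda_i\,d\xi$ nor $\lambda_i(\xi_i)$. Both are therefore fixed linear combinations of $u_i-u$ and $p_i-\rho$, and they sum to zero over $i$.

By rotation invariance, $\langle\xi^{\otimes l},M_l\rangle=\|M_l\|^2$ for every unit $\xi$. This gives the classical identity

$$
\sum_{i\ne j}(\xi_i\cdot\xi_j)^l=K^2\big(\|M_l\|^2+\|N_l\|^2\big)-K .
$$

**Step 4: conclusion.** Define

$$
\mathcal F_\varepsilon(u)=Kh_\varepsilon(u,\rho,0)+\varepsilon^{k-2}\sum_lb_l(\varepsilon,u)\big(K^2\|M_l\|^2-K\big).
$$

For small $\varepsilon$, (12) and Step 3 give

$$
\begin{aligned}
\varepsilon^{-2}\mathcal L(W)&\ge\mathcal F_\varepsilon(u)+c\delta^2+\varepsilon^{k-2}\big(c\|N_k\|^2-C\delta\|N_k\|-C\delta^2\big)\\
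&\ge\mathcal F_\varepsilon(u)+\tfrac c2\big(\delta^2+\varepsilon^{k-2}\|N_k\|^2\big).
\end{aligned}
$$

Now take any $(2,k)$-design, with Gram matrix $G$. Then $\rho G$ is a rank-$R$ projector with constant diagonal. The matrix $\mu W^\star+\varepsilon uG$ has $\delta=0$. It also has $N_l=0$ for all $l=k,k-2,\dots$, as follows by taking traces of $N_k$. Its loss is therefore exactly $\varepsilon^2\mathcal F_\varepsilon(u)$.

Every minimizer must thus have $\delta=0$ and $N_k=0$, and its $u$ must minimize $\mathcal F_\varepsilon$. The condition $\delta=0$ gives the stated form of $w_i$. It also gives $\sum_i\xi_i\xi_i^\top=P/\rho$, which is the design condition for $l=2$.

Finally, $\mathcal F_\varepsilon$ is strictly convex near $u_0$ for small $\varepsilon$, so the optimal value $u(\mu)$ is unique. All designs give the same loss at this value, so all are minimizers. ∎

## D Gradient flow: proof of Prop. 4

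We use two standard facts; see [21]. A bounded trajectory of an analytic gradient flow converges to a critical point. The initial conditions that converge to a critical point with a negative Hessian eigenvalue form a null set.

**Convergence.** The loss is a polynomial with positive definite Hessian at $W^\star$, and it decreases along the flow. For small $\varepsilon$, we therefore have $\|W-W^\star\|\le C\varepsilon$ at all times. The matrix $U^\top U-\Omega^\top\Omega$ is conserved, and $\langle U^\top U,\Omega^\top\Omega\rangle=\|U\Omega^\top\|^2$ is bounded. So both factors are bounded, and almost every trajectory converges to a critical point with positive semidefinite Hessian.

**Full rank.** At such a point, suppose $\Omega a=0$ for a unit vector $a$. Perturb to $(U+s\,ba^\top,\ \Omega+t\,b'a^\top)$. The Hessian in $(s,t)$ has zero $ss$ entry, and its mixed entry is $b^\top\nabla\mathcal L(W)b'$. The mixed entry must vanish for all $b,b'$, so $\nabla\mathcal L(W)=0$. This forces $W=W^\star$, which is impossible as $R<K$.

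Thus $\Omega$ has full column rank. After a linear change $(U,\Omega)\mapsto(UM^{-\top},\Omega M)$, which preserves the loss, we may assume its columns are orthonormal.

**The limit $\varepsilon\to0$.** Along a subsequence, $(U/\varepsilon,\Omega)$ converges. The rescaled losses converge locally in $C^2$, so the limit is a second-order critical point of $q(\tilde U\Omega^\top-W^\star)$. This function is strictly convex in $\tilde U$. Minimizing over $\tilde U$ row by row leaves

$$
\Psi(P)=\sum_{i\le K}\varphi(P_{ii}),\qquad\varphi(p)=\frac{\alpha(1-p)}{1+(\kappa-1)p},
$$

where now $P=\Omega\Omega^\top$ acts on $\mathbb R^d$. The minimizer depends smoothly on $\Omega$, so the limit $P$ is second-order critical for $\Psi$ among rank-$R$ projectors. We show that it is a global minimum, in the spirit of the frame potential theorem of [22].

Let $M$ be the diagonal matrix with entries $-\varphi'(P_{ii})$ for $i\le K$, and zero otherwise. Criticality means $MP=PM$. Suppose $M$ has unit eigenvectors $a\in\operatorname{ran}P$ and $b\in\ker P$ with eigenvalues $\lambda_a<\lambda_b$. Their supports are disjoint, because $M$ is diagonal. Rotating $a$ towards $b$ by an angle $\theta$ changes $P_{ii}$ by $(b_i^2-a_i^2)\sin^2\theta$. It therefore changes $\Psi$ by $-(\lambda_b-\lambda_a)\theta^2+O(\theta^4)$, a contradiction.

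Hence $P$ maximizes $\operatorname{tr}(MP)$. By convexity of $\varphi$, every rank-$R$ projector $P'$ satisfies

$$
\Psi(P')\ge\Psi(P)-\operatorname{tr}M(P'-P)\ge\Psi(P).
$$

In particular $\Psi(P)\le K\varphi(\rho)=\Lambda_R$. This holds along every convergent subsequence, so Prop. 1(i) gives both conclusions. ∎

## E Arbitrary pre-training strength: proof of Prop. 5

**Degree two.** With $F=W^\top W-W^{\star\top}W^\star$, we have $\mathcal L=2\|F\|^2+(\operatorname{tr}F)^2$. Put $m=1-\mu^2$ and $n=K-R$.

The quadratic form of $F$ is nonpositive on $\ker\Omega^\top$, so $F$ has at most $R$ positive eigenvalues. Let $s$ be their sum. By (1), at least $n$ eigenvalues are at most $-m$. Hence

$$
\mathcal L\ge2nm^2+\frac{2s^2}R+(nm-s)_+^2\ge2nm^2\,\frac{K+2}{R+2}.
$$

For any $P$, equality holds at $W=\mu Q+\sqrt{1+nm/(R+2)}\,P$.

**Degree three, lower bounds.** With $T=\sum_{i\le K}e_i^{\otimes3}$, formula (11) gives

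$$
\mathcal L(W)=6\Big\|\sum_iw_i^{\otimes3}-T\Big\|^2+9\Big|\sum_i(|w_i|^2-1)w_i\Big|^2 .
$$

Extend $Q$ by zero to $\mathbb R^d$. By (1), $Q^{\otimes3}$ maps the tensor in the first term to $(\mu^3-1)Q^{\otimes3}T$. On $(\mathbb R^K)^{\otimes3}$,

$$
I-Q^{\otimes3}\preceq P\otimes I\otimes I+I\otimes P\otimes I+I\otimes I\otimes P .
$$

Each of these three projections of $T$ has squared norm $R$. So $\|Q^{\otimes3}T\|^2\ge K-3R$, which is the lower bound.

At $\mu=0$, applying $Q\otimes I\otimes I$ instead gives $\mathcal L\ge6(K-R)$. This is attained by $w_i=e_i$ for $i\le R$ and $w_i=0$ otherwise.

**Degree three, upper bound.** Let $r$ be the largest even integer below $R$. Let $P'$ project onto the real Fourier modes of $\mathbb R^K$ with frequencies $\pm1,\dots,\pm r/2$. The matrix

$$
W=\mu\big(I-\mathbf 1\mathbf 1^\top/K\big)+(\mu^{-2}-\mu)P'
$$

is admissible, symmetric and circulant. Its rows have equal norms and sum to zero, so the second term of $\mathcal L$ vanishes. Thus

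$$
\mathcal L/6=\sum_{i,j}\big((W^2)_{ij}\big)^3-2\sum_{i,j}W_{ij}^3+K .
$$

Both $W$ and $W^2$ have the form $aI+X$, with $\max|X_{ij}|=O_\mu(R/K)$ and $\|X\|^2=O_\mu(R)$. The cubes of the entries of such a matrix sum to $Ka^3+3a^2\operatorname{tr}X+O_\mu(R^2/K)$.

For $W$, we have $a=\mu$ and $a^2\operatorname{tr}X=r(1-\mu^3)+O(1)$. For $W^2$, we have $a=\mu^2$ and $a^2\operatorname{tr}X=r(1-\mu^6)+O(1)$. Therefore

$$
\mathcal L/6=(1-\mu^3)^2(K-3r)+O_\mu(1+R^2/K).
$$

Since $r\ge R-2$, the upper bound follows. ∎
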